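\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}

\title{A short proof of the characterization of medians\\ of persistence diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A median of a population of persistence diagrams minimizes the sum of the
$1$-Wasserstein distances to its members. Turner gave a necessary condition and
a sufficient condition for a local minimum of this sum. We give a short proof
of both, based on one formula that expresses cost through overlaps of intervals.
For finite diagrams the same proof gives a single criterion that is both necessary
and sufficient, and shows that every local minimum is strict. We also correct the
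statement of the necessary condition for local minima that are not global.
\end{abstract}

\section{Introduction}

In topological data analysis a data set is often summarized by a persistence
diagram, which lists the times at which homology classes appear and disappear in
a filtration. Repeated observations give a population of diagrams, and one wants
a diagram that represents its center. Means were introduced in \cite{MMH} and
characterized in \cite{TMMH}.

Turner \cite{Turner} developed the theory for the median. Its main result
describes the local minima of the sum of distances to the population. At a local
minimum, each point is the median of the points with which it is optimally paired
\cite[Theorem 10]{Turner}. For finite diagrams there is a converse, provided that
one considers all optimal pairings and adds a condition on the points sent to the
diagonal \cite[Theorem 11]{Turner}. The proof first finds the median of a
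collection of points and copies of the diagonal, in three regimes. Necessity is
then proved in four cases, and sufficiency by extracting nested subsequences from
a sequence of competing diagrams.

Our aim is to remove these steps. When cost is written in terms of overlaps, the
copies of the diagonal drop out. The effect of moving a birth time, moving a death
time or creating a point is then decided by a majority vote. Thus we never have to
solve the one-point problem globally, and one direct estimate replaces the
subsequences.

In section 2 we recall the metric and rewrite it using overlaps. In section 3 we
prove the characterization and deduce Turner's two theorems. One correction is
unavoidable. The median of a collection of points can mean either the
coordinatewise median or the cheapest location, which may be the diagonal. Theorem
10 of \cite{Turner} is stated with the second meaning, while its proof uses the
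first. We prove it for all local minima with the first meaning, and for all medians
with the second. In section 4 we show that with the second meaning it is false for
local minima in general. We prove Theorem 11 with both meanings. As in
\cite{Turner}, the size $N$ of the population is odd throughout.

\subsection{Related work}

The closest work is \cite{Turner}, which contains the only earlier proof known to
us. From it we keep the coordinatewise median with its entries $\pm\infty$, the
idea of moving one point while the pairings stay fixed, and the transfer of
pairings between nearby diagrams. The gap between the best and second best pairing
was used for means, when the best is unique, in \cite[Proposition 3.2]{TMMH}.
The language of selections and groupings is from \cite{Munch}. Comparing barcodes
through overlaps and symmetric differences of intervals goes back to Carlsson,
Zomorodian, Collins and Guibas \cite{CZCG}.

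Later work treats the existence of Fr\'echet means by optimal partial transport
\cite{DL}, fixed point algorithms for robust barycenters of diagrams \cite{STDT},
and medians of probability measures \cite{CCE}. Our proofs use no result from any
of the papers cited.

\section{Geometry of the space of persistence diagrams}

\subsection{Diagrams and their metric}

Put $\R^{2+}=\{(a,b)\in\R^2:a<b\}$ and write $\Delta$ for the diagonal, regarded as
one extra point. The \emph{lifetime} of $x=(a,b)$ is $\ell(x)=b-a$, and
$\ell(\Delta)=0$. A \emph{diagram} consists of a countable multiset in $\R^{2+}$
with summable lifetimes, together with countably infinitely many copies of
$\Delta$. It is \emph{finite} if it has finitely many off-diagonal points. The set
$\D$ of diagrams is the space $\D^{(0,0)}$ of \cite{Turner}, where the populations
in both of Turner's theorems lie.

Let $\|x-y\|$ be the $\ell^1$ distance on $\R^{2+}$, and put
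$\|x-\Delta\|=\|\Delta-x\|=\ell(x)$. The \emph{cost} of a bijection
$\psi:Y\to X$ is $\sum_{y\in Y}\|y-\psi(y)\|$. The infimum of these costs is
$d_1(Y,X)$, and a bijection attaining it is \emph{optimal}. Any partial pairing of
off-diagonal points extends to a bijection by sending the other points to copies
of $\Delta$, and it determines the cost. In particular $d_1$ is finite.
Since $\ell$ is $1$-Lipschitz on $\R^{2+}$,
\begin{equation}\label{eq:triangle}
\|y-x\|\le\|y-z\|+\|z-x\|\qquad\text{whenever $z\ne\Delta$ or $y=\Delta$.}
\end{equation}

\subsection{Distance in terms of overlap}

Define the \emph{overlap} of two points by
$\langle(a,b),(a',b')\rangle=\min(b,b')-\max(a,a')$, and let it be $0$ if either
point is $\Delta$. It is the length of the intersection of $[a,b]$ and $[a',b']$
when they meet, and is negative otherwise. From $|a-a'|=2\max(a,a')-a-a'$ and
$|b-b'|=b+b'-2\min(b,b')$ we get
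\begin{equation}\label{eq:overlap}
\|x-y\|=\ell(x)+\ell(y)-2\langle x,y\rangle
\qquad(x,y\in\R^{2+}\cup\{\Delta\}).
\end{equation}

The next lemma serves only to ensure that a hypothesis on all optimal bijections
is not vacuous.

\begin{lemma}\label{lem:exist}
If $X,Y\in\D$ and $X$ is finite, there is an optimal bijection $Y\to X$.
\end{lemma}
\begin{proof}
By \eqref{eq:overlap} we must maximize the total overlap. Let $X$ have $n$
off-diagonal points. For each of them, $x$, list the $y\in Y$ with
$\langle x,y\rangle>0$ in non-increasing order of overlap. This is possible because
$\langle x,y\rangle\le\ell(y)$ and lifetimes are summable. A partner of $x$ that is
not on its list can be replaced by $\Delta$ without loss. A partner beyond place $n$
can be replaced without loss by one of the first $n$, as at most $n-1$ of those are
taken. So only finitely many pairings need to be compared.
\end{proof}

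\section{Medians and local minima}

Fix $X_1,\dots,X_N\in\D$ with $N$ odd, and put
\[F(Z)=\sum_{i=1}^N d_1(Z,X_i).\]
This is $N$ times the function $F_1$ of \cite{Turner}. A \emph{median} is a global
minimum of $F$.

\subsection{The cost of a selection}

A \emph{selection} is a tuple $S=(x_1,\dots,x_N)$ with $x_i\in X_i$. Write
$x_i=(a_i,b_i)$, taking $a_i=\infty$ and $b_i=-\infty$ if $x_i=\Delta$. Let
$\tilde a$ be the median of the $a_i$ and $\tilde b$ the median of the $b_i$. The
\emph{coordinatewise median} $c_S$ is $(\tilde a,\tilde b)$ if $\tilde a<\tilde b$,
and $\Delta$ otherwise. The entry $x_i$ is \emph{alive} at time $t$ if
$a_i<t<b_i$. We call $S$ \emph{sparse} if at every time fewer than $N/2$ entries are
alive.

Let $f_S(z)=\sum_i\|z-x_i\|$. Summing \eqref{eq:overlap} gives, for
$z=(a,b)\in\R^{2+}$,
\begin{equation}\label{eq:key}
f_S(z)-f_S(\Delta)=N(b-a)-2\sum_{i:\,x_i\ne\Delta}\bigl(\min(b,b_i)-\max(a,a_i)\bigr).
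\end{equation}
All that we need about selections can be read from this formula.

\begin{lemma}\label{lem:vote}
Let $S$ be a selection.
\begin{enumerate}
\item[(i)] A point $y\in\R^{2+}$ is a local minimum of $f_S$ if and only if
$y=c_S$. In that case $f_S(z)\ge f_S(y)+\|z-y\|$ for all $z\in\R^{2+}$.
\item[(ii)] If $S$ is sparse, the same inequality holds with $y=\Delta$.
\item[(iii)] If $S$ is not sparse, replacing some entries by $\Delta$ gives a
selection $S'$ with $c_{S'}\ne\Delta$ and with $f_{S'}(z)<f_{S'}(\Delta)$ for points
$z$ of arbitrarily small lifetime.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The right side of \eqref{eq:key} is a continuous piecewise linear function of
$a$ plus one of $b$, with slopes
\[2\,\#\{i:a_i<a\}-N\qquad\text{and}\qquad N-2\,\#\{i:b_i>b\}.\]
Away from the breakpoints these have the signs of $a-\tilde a$ and $b-\tilde b$.
Hence only $(\tilde a,\tilde b)$ can be a local minimum in the open set $\R^{2+}$.
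The slopes are odd integers, so they have absolute value at least $1$, which gives
the inequality.

(ii) The $i$th term of the sum in \eqref{eq:key} is at most the length of time
between $a$ and $b$ during which $x_i$ is alive. So the sum is at most
$\frac{N-1}{2}(b-a)$, and \eqref{eq:key} is at least $b-a$.

(iii) Suppose $k>N/2$ entries are alive at $t$, and replace the others by $\Delta$.
For the new selection $\tilde a<t<\tilde b$. At $z=(t-\eta,t+\eta)$ with $\eta>0$
small, \eqref{eq:key} equals $(N-2k)\ell(z)<0$.
\end{proof}

\subsection{Characterizing the local minima}

A \emph{matching} of $Y\in\D$ is a tuple $\phi$ of bijections $\phi_i:Y\to X_i$. It
is \emph{optimal} if every $\phi_i$ is. It assigns to each $y\in Y$ the selection
$\phi(y)=(\phi_1(y),\dots,\phi_N(y))$. A selection is \emph{unmatched} if each of
its off-diagonal entries $x_i$ has $\phi_i^{-1}(x_i)=\Delta$. We call $\phi$
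\emph{balanced} if
\begin{enumerate}
\item[(B1)] $y=c_{\phi(y)}$ for every off-diagonal $y\in Y$, and
\item[(B2)] every unmatched selection is sparse.
\end{enumerate}
We begin with the necessary condition, which needs no finiteness assumption.

\begin{theorem}\label{thm:nec}
If $Y\in\D$ is a local minimum of $F$, then every optimal matching of $Y$ is
balanced.
\end{theorem}
\begin{proof}
Let $\phi$ be optimal. Take either an off-diagonal $y\in Y$ and $S=\phi(y)$, or
$y=\Delta$ and any unmatched selection $S$. Form $Z$ from $Y$ by replacing $y$ with
$z\in\R^{2+}\cup\{\Delta\}$, so that $d_1(Y,Z)\le\|y-z\|$. Pairing $z$ with the
entries of $S$ and keeping all other pairs gives
\begin{equation}\label{eq:move}
F(Z)-F(Y)\le f_S(z)-f_S(y).
\end{equation}
Thus $f_S(z)\ge f_S(y)$ whenever $\|y-z\|$ is small. Lemma \ref{lem:vote}(i) now
gives (B1). Lemma \ref{lem:vote}(iii) gives (B2), because an unmatched selection
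stays unmatched when entries are replaced by $\Delta$.
\end{proof}

For finite diagrams the converse holds, with linear growth of the cost.

\begin{theorem}\label{thm:suff}
Suppose that the $X_i$ are finite and that every optimal matching of $Y\in\D$ is
balanced. Then there is $r>0$ such that
\[F(Z)\ge F(Y)+d_1(Y,Z)\qquad\text{whenever } d_1(Y,Z)<r.\]
\end{theorem}
\begin{proof}
An optimal matching exists by Lemma \ref{lem:exist}. By (B1) it gives every
off-diagonal point of $Y$ an off-diagonal partner, so $Y$ is finite. Hence the total
cost $C(\phi)=\sum_{y\in Y}f_{\phi(y)}(y)$ of a matching takes only finitely many
values, the least being $F(Y)$. Choose $r>0$ below the lifetime of every
off-diagonal point of $Y$, and such that $C(\phi)\ge F(Y)+(N+1)r$ for every
non-optimal $\phi$.

Let $d_1(Y,Z)<r$ and take a bijection $\psi:Y\to Z$ of cost $\varepsilon<r$. It
sends no off-diagonal point to $\Delta$. Every bijection $Z\to X_i$ has the form
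$\phi_i\circ\psi^{-1}$, so
\[F(Z)=\inf_\phi\ \sum_{y\in Y}f_{\phi(y)}(\psi(y)),\]
where $\phi$ runs over all matchings of $Y$. We bound the sum term by term. If
$\phi$ is optimal, it is balanced, so by Lemma \ref{lem:vote}(i) and (ii) the sum is
at least $C(\phi)+\varepsilon=F(Y)+\varepsilon$. If $\phi$ is not optimal, by
\eqref{eq:triangle} the sum is at least $C(\phi)-N\varepsilon\ge F(Y)+\varepsilon$.
Finally $\varepsilon\ge d_1(Y,Z)$.
\end{proof}

So for finite $X_i$, \emph{a diagram is a local minimum if and only if all its
optimal matchings are balanced}, and every local minimum is strict.

We now restate this in the notation of \cite{Turner}. There $m_S$ is the minimizer
of $f_S$ over $\R^{2+}\cup\{\Delta\}$, with the off-diagonal point preferred in a
tie. The \emph{grouping} $G$ of a matching $\phi$ consists of the selections
$\phi(y)$ for off-diagonal $y$, together with one selection for each remaining
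off-diagonal point of the $X_i$, whose other entries are $\Delta$. Let $m(G)$ and
$c(G)$ be the diagrams formed by the $m_S$ and by the $c_S$, for $S\in G$.

\begin{corollary}[Theorems 10 and 11 of \cite{Turner}, the first corrected]
\label{cor:turner}\leavevmode
\begin{enumerate}
\item[(a)] Let $Y$ be a local minimum of $F$ and $G$ the grouping of any optimal
matching $\phi$. Then $Y=c(G)$. Moreover $Y=m(G)$ if and only if
$f_{\phi(y)}(y)\le f_{\phi(y)}(\Delta)$ for all off-diagonal $y\in Y$, and this
holds whenever $Y$ is a median.
\item[(b)] Let the $X_i$ be finite. Suppose that, for every optimal matching $\phi$
of $Y$, we have $y=m_{\phi(y)}$ for all off-diagonal $y\in Y$ and $m_S=\Delta$ for
all unmatched $S$. Then $Y$ is a local minimum of $F$. The same is true with $c$ in
place of $m$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) By Theorem \ref{thm:nec}, $\phi$ is balanced. An unmatched $S\in G$ is sparse
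and has one off-diagonal entry. So most of its entries are $\Delta$ and
$c_S=\Delta$, while $m_S=\Delta$ by Lemma \ref{lem:vote}(ii). With (B1) this gives
$Y=c(G)$. By Lemma \ref{lem:vote}(i), each off-diagonal $y$ is the unique minimizer
of $f_{\phi(y)}$ on $\R^{2+}$. Hence $m_{\phi(y)}$ is $y$ if the stated inequality
holds, and $\Delta$ if not. For a median the inequality follows from
\eqref{eq:move} with $z=\Delta$.

(b) With either $m$ or $c$, the first hypothesis gives (B1) by Lemma
\ref{lem:vote}(i), and the second gives (B2) by Lemma \ref{lem:vote}(iii). Apply
Theorem \ref{thm:suff}.
\end{proof}

Turner's Theorem 11 formally allows $Y$ to have points of infinite lifetime. In that
case $F$ is infinite on a neighborhood of $Y$ and there is nothing to prove.

\section{Comparing the two medians of a selection}

\subsection{A local minimum with $Y\ne m(G)$}

Listing only off-diagonal points, let
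\[X_1=\{(0,1)\},\qquad X_2=\{(0,5)\},\qquad X_3=\{(4,5)\},\qquad Y=\{(0,5)\}.\]
The point $y=(0,5)$ has positive overlap with each of the three input points. By
\eqref{eq:overlap}, every optimal matching pairs it with the selection $S$ of all
three. Since $c_S=y$ and no off-diagonal point is left over, $Y$ is a strict local
minimum by Theorem \ref{thm:suff}. However,
\[f_S(y)=4+0+4=8>7=1+5+1=f_S(\Delta),\]
so $m_S=\Delta$ and $Y\ne m(G)$. Thus \cite[Theorem 10]{Turner} cannot hold as
literally stated. The last case of its proof identifies $m_S$ with
$(\tilde a,\tilde b)$ whenever $\tilde a<\tilde b$, which amounts to using $c_S$.
By Corollary \ref{cor:turner}(a), the conclusion about medians is unaffected.

\subsection{Infinite diagrams}

The same example shows that Theorem \ref{thm:suff} needs finiteness. For each
$n\ge0$ apply $t\mapsto10n+2^{-n}t$ to all coordinates, and replace each of the four
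diagrams by the union of its copies. Points of different copies have negative
overlap, so every optimal matching acts on each copy as before and is balanced.
Deleting the $n$th point of $Y$ moves it by at most $5\cdot2^{-n}$ and, by
\eqref{eq:move}, lowers $F$ by at least $2^{-n}$. So $Y$ is not a local minimum.

\section{Discussion and further directions}

The parity of $N$ matters because it prevents tied votes in Lemma \ref{lem:vote}.
For even $N$ formula \eqref{eq:key} still holds, but the slopes can vanish and local
minima need not be strict. It would be natural to work out the corresponding
criterion for even or weighted populations.

Condition (B2) also suggests a step for descent algorithms. If more than half of the
diagrams have an unmatched point alive at the same time, then inserting a short
interval at that time lowers the cost. Updating the existing points alone does not
make this move.

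\end{document}
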